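# Exact Borel Summation at Finite $N$ in a Family of Fermionic Matrix Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adjoint fermion one-matrix model for odd potentials of degree $2m-1$ in an explicit $m$-dimensional cone whose apex is the $m$-th multicritical point. We prove that the genus expansion of the condensate is Borel summable at fixed couplings, without any scaling limit. Its Borel–Laplace integral converges and equals the $N\times N$ Grassmann expectation value for every $N>m/t_0$, where $t_0>0$ measures the distance from criticality. The proof rests on a Lee–Yang theorem valid at every finite $N$. We deduce that, for positive cosmological constant and non-negative lower KdV couplings, the double scaled specific heat exists and is the Borel sum of its genus expansion at every positive string coupling.

## 1 Introduction and Summary

The large $N$ expansion of a matrix integral counts discretized surfaces by genus. Its coefficients typically grow like $(2h)!$ in genus $h$, so the sum over topologies needs a definition. Ideally Borel summation supplies one and gives back the integral. We prove that this happens, at finite $N$, for a family of integrals over Grassmann matrices.

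The adjoint fermion one-matrix model [1] and its condensate are
$$Z_N=\int d\psi\,d\bar\psi\;e^{N\,{\rm tr}\,V(\bar\psi\psi)},\qquad V(z)=\sum_k\frac{g_k}{k}z^k,\qquad W_N=\frac1{N^2}\frac{\partial\log Z_N}{\partial g_1},\tag{1.1}$$
where $\psi,\bar\psi$ are $N\times N$ matrices with anticommuting entries. Ribbon graphs give the formal expansion $W_N=\sum_hN^{-2h}W^{(h)}$, in which $g_1W^{(h)}$ is a power series in the ratios $g_k/g_1^k$.

Ambjørn, Kristjansen and Makeenko [2] classified the multicritical points of this model. At the first of them they found an alternating series, which they suggested might be Borel summable. Semenoff and Szabo [3] expected similar behaviour at the higher points. Paniak and Szabo [4] used a scaling ansatz to derive the equation $u''+u^2=x$ for the double scaled specific heat. They located the first singularity of its Borel transform and argued for summability under an assumption on the others. Their conclusion concerns the continuum limit, and they did not prove that the sum is a limit of Grassmann integrals.

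Our main results hold before any limit is taken. Fix $m\ge2$, let $c_k=4^{-k}\binom{2k}k$, and set
$$G(\eta)=\sum_{k=0}^{m-1}(c_k+t_k)\eta^k,\qquad S(\lambda,s)=\int_0^sG(\lambda-\sigma^2)\,d\sigma,\qquad V(z)=2S(1+z^2,z).\tag{1.2}$$
The $t_k$ are affine coordinates on the odd potentials of degree at most $2m-1$, and $t_0$ contributes $2t_0z$ to $V$. The planar equation is $G(\eta)=(1-\eta)^{-1/2}$. It has a root of order $m$ at the multicritical point $t=0$.

**Theorem 1.** *Let $t_1,\dots,t_{m-1}\ge0$. For every $N\ge1$, all zeros of the polynomial $t_0\mapsto Z_N$ lie in the half-plane ${\rm Re}\,t_0<m/N$. If $t_1=\dots=t_{m-1}=0$, the distance from $t_0=0$ to the nearest zero tends to $0$ as $N\to\infty$.*

**Theorem 2.** *Let $t_0>0$ and $t_1,\dots,t_{m-1}\ge0$, and put $N_0=\max(\frac12,m/t_0)$. The series $W^{(h)}$ converge for large $g_1$ and continue analytically along real $g_1$ to this potential. The Borel transform*
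$$B(\xi)=\sum_{h\ge1}W^{(h)}\frac{\xi^{2h-1}}{(2h-1)!}$$
*converges near $0$, continues analytically along $[0,\infty)$, and is $O(e^{\alpha\xi})$ there for every $\alpha>N_0$. For every integer $N>N_0$,*
$$W_N=W^{(0)}+\int_0^\infty e^{-N\xi}B(\xi)\,d\xi .\tag{1.3}$$

In particular (1.3) holds for all $N\ge1$ when $t_0>m$. For example, the cubic potential $z+gz^3/3$ is a rescaling of the case $m=2$, $t_1=0$, with $g=2/(3+2t_0)^3$. The theorem covers the whole range $0<g<2/27$ below the critical coupling, and it covers every $N$ when $0<g<2/343$.

The condition $Nt_0>m$ is weak enough to include the double scaling regime. Let $\mu$ be the inverse string coupling. Define the Gelfand–Dickey polynomials $R_k[u]$, with $R_0=1$, by
$$\mathcal R=\sum_{k\ge0}c_kR_k\lambda^{-k-1/2},\qquad 4(\lambda-u)\mathcal R^2+\mu^{-2}(\mathcal R_x^2-2\mathcal R\mathcal R_{xx})=4.\tag{1.4}$$
Thus $R_1=u$ and $R_2=u^2+u_{xx}/(3\mu^2)$.

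**Theorem 3.** *Fix $\mu>0$, $x=x_0>0$ and $x_1,\dots,x_{m-1}\ge0$. Put $\epsilon=(\mu/(c_mN))^{1/(2m+1)}$ and $t_k=c_mx_k\epsilon^{2(m-k)}$. Then*
$$u=\lim_{N\to\infty}\epsilon^{-2}\Big(1+N^{-2}\partial_{t_0}^2\log Z_N\Big)$$
*exists, is analytic in $x>0$, and solves the string equation*
$$R_m[u]=\sum_{k=0}^{m-1}x_kR_k[u].\tag{1.5}$$
*Let $\sum_hu_h\mu^{-2h}$ be the formal solution whose leading term is the positive root of $u_0^m=\sum_k x_ku_0^k$. Its Borel–Laplace integral in $1/\mu$ converges and equals $u$ for every $\mu>0$.*

The Hermitian string equation is (1.5) with $\mu^2$ replaced by $-\mu^2$, so $u_h$ is $(-1)^h$ times the Hermitian coefficient. The equation and series of [4] are the case $m=2$, $x_1=0$, $\mu^2=\frac13$. We treat only the odd potentials in the stated cone, which do not include the quadratic example used in [4]. We do not claim that $N_0$ is optimal.

Several rigorous results are close to ours. The $(2h)!$ bound on genus coefficients is proved in [5]. Borel summability is known in the coupling constant for the quartic matrix model [6], in $1/N$ for the quartic vector model [7], and in a small parameter for the Painlevé equations [8,9]. Theorem 2 adds an exact identity with a matrix integral on an explicit range of $N$.

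The factors of $Z_N$ below are generalized Vorob'ev–Yablonski polynomials. Their zeros are localized for large degree in [10], whereas Theorem 1 holds in every degree. The Painlevé I limit in the cubic case is due to Buckingham and Miller [11]. Limits of other matrix integrals to the Painlevé I hierarchy appear in [12,13]. Pole-free regions of the solution with $m=2$ are established in [14,15], and the solution with $m=3$ is studied in [16]. For odd $m$, different real pole-free solutions are constructed in [17].

We use the Fredholm theory of Riemann–Hilbert problems [18] and Deift–Zhou steepest descent [19]. The identification with ribbon graphs follows Ercolani and McLaughlin [20]. The main step is a vanishing lemma for complex $N$, proved by an energy identity for a partial differential equation. In the scaling limit with $m=2$, that equation is a Fourier transform of Kolmogorov's equation for integrated Brownian motion in a linear potential. We claim no novelty for this link with Painlevé I or for the energy estimate in that case.

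The paper is organized as follows. Section 2 continues the model to complex $N$. Section 3 proves the vanishing lemma and locates the zeros. Section 4 sums the genus expansion, and section 5 takes the double scaling limit.

## 2 Determinant Representation and Continuation in $N$

In this section we factorize the partition function. We then express $W_N$ through a Riemann–Hilbert problem in which $N$ may be complex. Powers and logarithms have their principal values unless stated otherwise.

### 2.1 Factorization

Let $V$ be any odd complex polynomial. Put $\vartheta=NV/2$, $e^{2\vartheta}=\sum h_jz^j$ and $e^\vartheta=\sum e_jz^j$. By [4, section 2.3], $Z_N$ equals $\det[h_{N+i-j}]_{0\le i,j<N}$ times a nonzero constant independent of $V$.

Consider the map $(P,Q)\mapsto Pe^\vartheta+Qe^{-\vartheta}$ modulo $z^{2N}$, on pairs of polynomials of degree less than $N$. Multiplication by $e^\vartheta$ is unipotent, so the determinant of this map is $\pm\det[h_{N+i-j}]$. Now write $P=P_1+P_2$ and $Q(z)=P_1(-z)-P_2(-z)$. The image becomes twice the even part of $P_1e^\vartheta$ plus twice the odd part of $P_2e^\vartheta$. Hence
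$$Z_N=C_N\,T_NT_{N-1},\qquad T_L=\det[e_{2i+1-j}]_{0\le i,j<L},\qquad T_0=1,\tag{2.1}$$
with $C_N\neq0$ independent of $V$. A companion identity for $T_L^2$ appears in [10].

Consider polynomials $A=A_0z^L+A_1z^{L-1}+\cdots$ satisfying
$$A(z)e^{\vartheta(z)}-A(-z)e^{-\vartheta(z)}=O(z^{2L+1}).\tag{2.2}$$
A nonzero solution with $A_0=0$ exists exactly when $T_L=0$. Otherwise there is a unique solution with $A_0=1$. Since $\partial_{t_0}e_j=Ne_{j-1}$, only the last column contributes to $\partial_{t_0}T_L$, and Cramer's rule gives
$$\partial_{t_0}\log T_L=-NA_1.\tag{2.3}$$

### 2.2 Riemann–Hilbert Problem

Let $\nu$ and $\Gamma$ have positive real parts. Let $G$ be a complex polynomial of degree $m-1$ with positive leading coefficient. Put
$$d=2m-1,\qquad\omega=\arg\nu,\qquad\beta_\pm=\frac{\pm\pi/2-\omega}m,\qquad p=\lambda^{1/2},$$
$$\theta=\Gamma\,{\rm artanh}\,p-\nu S(\lambda,p),\qquad\mathcal N(\lambda)=\begin{pmatrix}p^{-1/2}&-ip^{-1/2}\\p^{1/2}&ip^{1/2}\end{pmatrix}.\tag{2.4}$$
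In the sector $\beta_-\le\arg\lambda\le\beta_+$ we have $|\arg(\nu p^d)|<\pi/2$, so $e^{2\theta}$ decays exponentially there.

Given $f_\pm$ holomorphic on $\mathbb C\setminus[1,\infty)$, put $f_0=f_+-f_-$ and form the row vector
$$Y=\begin{cases}(f_+e^{-\theta},\,-f_-e^\theta),&\beta_+<\arg\lambda<\pi,\\(f_+e^{-\theta},\,f_0e^\theta),&0<\arg\lambda<\beta_+,\\(f_-e^{-\theta},\,f_0e^\theta),&\beta_-<\arg\lambda<0,\\(f_-e^{-\theta},\,f_+e^\theta),&-\pi<\arg\lambda<\beta_-.\end{cases}\tag{2.5}$$
We call $(f_+,f_-)$ a *solution* if $Y$ is holomorphic across $(1,\infty)$ and bounded near $1$, and $Y\mathcal N^{-1}$ has a limit at infinity. The solution is *normalized* if the limit is $(1,0)$ and *null* if it is $0$. These notions do not change when the two rays are moved within the sector where $e^{2\theta}$ decays.

Equivalently, $Y$ is bounded near $0$ and has the following jumps. On $(0,1)$ the jump is unipotent with off-diagonal entry $e^{-2\theta}$. On the two rays it is unipotent with entry $-e^{2\theta}$. On the negative axis it equals the jump of $\mathcal N$.

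To put this problem in standard form, use $(f_+,f_-)$ as the unknown in a small disc about $0$. In a small disc about $1$, remove the unipotent jump by a Cauchy integral. Elsewhere use $Y\mathcal N^{-1}$. After a constant rescaling in each disc, the jumps are unimodular and analytic on each closed arc. They have trivial cyclic product at each node and tend exponentially to the identity. For such data the associated singular integral operator on $L^2$ is Fredholm of index zero [18].

Therefore, if there is no nonzero null solution, each limit at infinity is attained by exactly one solution, and this solution depends holomorphically on the parameters nearby. The normalized solution has an asymptotic expansion
$$Y\sim p^{-1/2}\big(E(p),\,-iE(-p)\big),\qquad E(p)=1+\frac{w(\nu,\Gamma)}p+\cdots.\tag{2.6}$$

### 2.3 Integer Values of $N$

Take $\nu=N$ and $\Gamma=L+\frac12$, and let $A$ satisfy (2.2). With $z=i\sqrt{1-\lambda}$ set
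$$f_\pm=(-1)^L(1-\lambda)^{-\Gamma/2}A(\mp z)\,e^{\mp\vartheta(z)}.$$
The first entry of $Y$ is $(-1)^L(1+p)^{-\Gamma}A(\mp z)e^{\mp\vartheta(z)+NS(\lambda,p)}$. It is bounded near $1$, and it is continuous across $(1,\infty)$ because $z$ changes sign there. By (2.2), $f_0$ is $(1-\lambda)^{\Gamma/2}$ times an entire function. Hence $f_0e^\theta$ is holomorphic on $[1,\infty)$.

In the two outer sectors, for large $\lambda$, we have exactly $Y=p^{-1/2}(E(p),-iE(-p))$, where
$$E(p)=(-p)^{-L}(1+p^{-1})^{-\Gamma}A(-\tilde z)\,e^{NS(\lambda,p)-NS(\lambda,\tilde z)},\qquad\tilde z=p\sqrt{1-p^{-2}}.\tag{2.7}$$
This uses $e^{\pm i\pi\Gamma}=\pm i(-1)^L$. The function $E$ is holomorphic at infinity, and
$$E(p)=A_0+\Big[A_0\Big(\frac N2\int_0^1G-\Gamma\Big)-A_1\Big]p^{-1}+\cdots.$$
So $A$ gives a solution, which is null if $A_0=0$ and normalized if $A_0=1$.

Suppose there are no nonzero null solutions for $\nu=N$ and $\Gamma=N\pm\frac12$. Then (2.1) and (2.3) give $Z_N\ne0$ and $W_N=W(N)$, where
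$$W(\nu)=1-\frac12\int_0^1G(\eta)\,d\eta+\frac{w(\nu,\nu+\frac12)+w(\nu,\nu-\frac12)}{2\nu}.\tag{2.8}$$

## 3 Zeros of the Partition Function

In this section we prove the following criterion and apply it to the potentials (1.2).

**Lemma.** *In the setting of section 2.2, assume that*

1. *$\nu/\Gamma$ has positive real part, and so do $\nu G(\eta)$ and $\nu G(\eta)/\Gamma$ for all $\eta\ge1$;*
2. *${\rm Re}\,[\Gamma(1-\eta)^{-1/2}-\nu G(\eta)]\le0$ on the rays $\arg\eta=\beta_\pm$.*

*Then every null solution is zero.*

From a null solution we construct two solutions of a partial differential equation with the same boundary values. An energy identity then forces them to vanish.

### 3.1 Two Integral Transforms

Let $(f_+,f_-)$ be null, so that $Y=O(\lambda^{-3/4})$. Put $z=i\sqrt{1-\lambda}$ and $\vartheta(z)=\nu S(1+z^2,z)$. Since $e^{2\theta}$ is small between the rays, (2.5) gives
$$f_\pm=O\big(z^{-3/2}e^{\mp\vartheta(z)}\big)\tag{3.1}$$
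uniformly as $\lambda\to\infty$. Between the rays we also have $f_0=O(p^{-3/2}e^{-\theta})$.

The conditions on $[1,\infty)$ have two consequences. First, $K_0=(1-\lambda)^{-\Gamma/2}f_0$ is entire. Second, the functions $(1-\lambda)^{\Gamma/2}f_\pm$ are bounded near $1$, and their restrictions to $\pm{\rm Im}\,\lambda>0$ join into a function $K$ holomorphic off $(-\infty,1]$.

For ${\rm Re}\,b>0$ substitute $\lambda=1+s^2-b^2$. The preimage of $[1,\infty)$ consists of a right cut and a left cut, $s=\pm\sqrt{b^2+y}$ with $y\ge0$. On their complement define
$$\begin{aligned}\chi_\pm&=(b+s)^{-\Gamma}(1-\lambda)^{\Gamma/2}f_\pm(\lambda)\,e^{\nu S(\lambda,s)},\\ \chi_0&=\chi_+-\chi_-=(b-s)^\Gamma K_0(\lambda)\,e^{\nu S(\lambda,s)},\end{aligned}\tag{3.2}$$
with the powers principal at $s=0$.

By (3.1), $\chi_+=O(s^{-3/2})$ at infinity above the cuts, and $\chi_-=O(s^{-3/2})$ below them. Across the right cut, $\chi_+$ from above continues into $\chi_-$ below. The function $\chi_0$ extends across the left cut and is $O(s^{-3/2})$ as $s\to-\infty$ horizontally. These bounds are locally uniform in $b$.

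The operator $b\partial_s+s\partial_b$ annihilates $\lambda$ and multiplies $b\pm s$ by $\pm1$. Hence each of the three functions satisfies
$$(b\partial_s+s\partial_b)\chi_j=H(b)\chi_j,\qquad H(b)=\nu bG(1-b^2)-\Gamma.\tag{3.3}$$

Let $\ell_\pm$ run from a point $s_0$ to $-\infty$, passing respectively above and below the left cut. For ${\rm Re}\,q\ge0$ define
$$\begin{aligned}\phi_{\rm out}(q,b)&=\int_{\ell_+}e^{qs}\chi_+\,ds-\int_{\ell_-}e^{qs}\chi_-\,ds+\int_{-\infty}^{s_0}e^{qs}\chi_0\,ds,\\ \phi_{\rm in}(q,b)&=\int_{-\infty}^be^{qs}\chi_0\,ds.\end{aligned}\tag{3.4}$$
The first is independent of $s_0$, because $\chi_0=\chi_+-\chi_-$. The second, taken along a horizontal path, is entire in $b$.

Insert (3.3) and integrate by parts. The terms at $s_0$ cancel, and those at $b$ vanish because ${\rm Re}\,\Gamma>0$. For ${\rm Re}\,q>0$ both functions therefore solve
$$\phi_{qb}=\big(qb+H(b)\big)\phi.\tag{3.5}$$

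Letting $s_0\to b$ shows that $\phi_{\rm out}-\phi_{\rm in}$ is an integral along a loop from $-\infty$, counterclockwise around $\pm b$. Its integrand is $e^{qs}\chi_-$ before the loop crosses the right cut and $e^{qs}\chi_+$ afterwards. At $q=0$ the loop can be expanded to infinity, so
$$\phi_{\rm out}(0,b)=\phi_{\rm in}(0,b)=:\varphi(b).\tag{3.6}$$

In any sector ${\rm Re}\,q\ge c|q|$, the following facts hold locally uniformly in $b$.

- At $q=0$, both $\phi$ and $\phi_b$ are continuous, and $\phi_q=O(q^{-1/2})$.
- If ${\rm Re}(qb)\ge c|q|$, then $\phi_{\rm out}$ and its derivatives decay exponentially as $q\to\infty$. To see this, draw the three paths close to the left cut.
- We have $\phi_{\rm in}=e^{qb}O(q^{-1})$ as $q\to\infty$. Thus, where ${\rm Re}(qb)\le0$, both $\phi_{\rm in}$ and $\partial_q\phi_{\rm in}$ are $O(q^{-1})$, and $\partial_b\phi_{\rm in}=O(1)$.

### 3.2 Behaviour at Infinity

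We treat ${\rm Im}\,b<0$. The other case follows by complex conjugation. Put $a=ib$, and suppose that $\arg a$ and an angle $\kappa\in(-\frac\pi2,\frac\pi2)$ satisfy
$$|\kappa-\arg a|<\frac\pi2,\qquad|\omega+d\arg a|<\frac\pi2,\qquad|\omega+2m\arg a-\kappa|<\frac\pi2.\tag{3.7}$$

The real $s$-axis passes below the left cut and above the right cut. Choose $s_0=0$ and $\ell_-=\mathbb R_-$. Then $\phi_{\rm out}$ is the integral of $e^{qs}\chi_+$ from $-\infty$ to $0$ and onward along $\ell_+$. The incoming ray can be rotated to $-a\mathbb R_+$, because (3.1) and the second inequality in (3.7) make $\chi_+$ decay faster than exponentially in between. Subtracting the loop of section 3.1 replaces $\ell_+$ by a path which passes to the right of $b$ and leaves through the lower half-plane.

Consequently, when ${\rm Re}(qe^{i\kappa})\le0$, the integral
$$\Big(\int_{-a\infty}^0+\int_0^{e^{i\kappa}\infty}\Big)e^{qs}\chi\,ds,\qquad\chi=(b+s)^{-\Gamma}K(\lambda)e^{\nu S(\lambda,s)},\tag{3.8}$$
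equals $\phi_{\rm out}$ if $\kappa>0$ and $\phi_{\rm in}$ if $\kappa<0$. At $q=0$ it equals $\varphi$. By analyticity, the formulas for $\phi_{\rm in}$ and $\varphi$ persist when $\arg a$ is zero or slightly negative.

On these rays write $s=a\sigma$ and $Z=\sqrt{\lambda-1}=a\sqrt{1+\sigma^2}$. Both $|Z|$ and $|b+s|$ are comparable to $|a|(1+|\sigma|)$. By (3.1),
$$|\chi|\le C|Z|^{-3/2}\exp\Big(-{\rm Re}\Big[\nu\int_s^ZG(\lambda-v^2)\,dv\Big]\Big).$$
The inner integral is a positive constant times $a^dI(\sigma)(1+O(a^{-2}))$, where
$$I(\sigma)=\int_\sigma^{\sqrt{1+\sigma^2}}(1+\sigma^2-v^2)^{m-1}dv.$$
For $\sigma\le0$, $I$ is positive and comparable to $(1+|\sigma|)^d$. On the other ray,
$$I=\frac12\int_0^1y^{m-1}(1+\sigma^2-y)^{-1/2}dy.$$
There $|I|$ is comparable to $(1+|\sigma|)^{-1}$, and $\arg I$ lies between $0$ and $-\arg\sigma$. The same formulas for the lower powers in $G$ show that the relative error is uniform in $\sigma$.

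By (3.7), the exponent is therefore non-positive for large $|a|$. Hence
$$\int|\chi|\,|ds|=O(|b|^{-1/2}),\tag{3.9}$$
uniformly on compact sets of admissible angles. Take $\kappa=\arg a$ and apply Cauchy's estimate. This gives $\varphi=O(b^{-1/2})$ and $\varphi'=O(b^{-3/2})$ in a sector slightly larger than $0\le\arg a\le\beta_+/2$.

### 3.3 Energy Identity

Given a path $b(r)$, $0\le r\le R$, and an angle $\gamma$, put $q=\rho e^{i\gamma}$ and $v(\rho,r)=\phi(q,b(r))$. Define
$$X={\rm Im}\big[e^{i\gamma}b'(r)\,(qb+H(b))\big],\qquad J_\gamma(b)=\int_0^\infty{\rm Im}(\bar vv_\rho)\,d\rho.$$
Equation (3.5) gives $2X|v|^2=\partial_\rho{\rm Im}(\bar vv_r)+\partial_r{\rm Im}(\bar vv_\rho)$. Whenever the decay in $q$ from section 3.1 applies, integration yields
$$\int_{\rm path}{\rm Im}(\bar\varphi\,d\varphi)=-2\iint X|v|^2\,d\rho\,dr+J_\gamma(b(R))-J_\gamma(b(0)).\tag{3.10}$$

We also use Green's formula $\oint{\rm Im}(\bar f\,df)=2\iint|f'|^2$ for holomorphic $f$. Applied in sectors of the $q$-plane, it shows that $J_\gamma$ is non-increasing in $\gamma\in(-\frac\pi2,\frac\pi2)$. This holds for $\phi_{\rm out}$ at $b=1$ and for $\phi_{\rm in}$ at $b=0$.

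*Outer paths.* Let $C_\pm$ be the path $b=\sqrt{1-re^{i\beta_\pm}}$. Use $\phi_{\rm out}$ and $\gamma_\pm=\pm\frac\pi2-\beta_\pm$. Then $\gamma_-<0<\gamma_+$, and both $q$ and $qb$ have positive real part. Since $e^{i\gamma_\pm}bb'=\mp i/2$, the second assumption gives
$$\mp X=\tfrac12{\rm Re}\,(q+H/b)>0.$$

*Inner paths.* Let $C'_\pm$ be the path $b=\mp ir$, and use $\phi_{\rm in}$. Here
$$X=-r\rho\sin2\gamma-r\,{\rm Im}\big(e^{i\gamma}\nu G(1+r^2)\big)\pm{\rm Re}(e^{i\gamma}\Gamma).$$
The first assumption allows us to choose $\gamma'_+$ with
$$-\frac\pi2+\max(0,-\arg\Gamma)<\gamma'_+<-\max\Big(0,\ \sup_{\eta\ge1}\arg(\nu G(\eta))\Big).$$
Choose $\gamma'_-\in(0,\frac\pi2)$ by the mirror condition. Then $\pm X>0$ and ${\rm Re}(qb)\le0$ on $C'_\pm$. Note that $\gamma'_+<-\omega$.

*Terms at infinity.* On $C_+$ we have $\arg a\to\beta_+/2$, and we take $\beta_+<\kappa<\frac\pi2$. On $C'_+$ we have $\arg a=0$, and we take $\kappa$ slightly below $-\frac\pi2-\gamma'_+$. In both cases (3.7) holds for large $|b|$, and ${\rm Re}(qs)\le-c|qs|$ on both rays in (3.8). Therefore $\sup_\rho|v|$ and $\int|v_\rho|\,d\rho$ are each bounded by a multiple of (3.9). It follows that $J_\gamma(b(R))\to0$. The other two paths are symmetric.

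Let $\mathcal D$ be the region between the imaginary axis and $C_+\cup C_-$. Its positively oriented boundary is $C_--C_++C'_+-C'_-$. Apply Green's formula to $\varphi$ on $\mathcal D\cap\{|b|<R\}$ and let $R\to\infty$. The circular arcs contribute $o(1)$ by section 3.2. Adding the four identities (3.10) with these orientations gives
$$2\iint_{\mathcal D}|\varphi'|^2+2\sum_{\rm paths}\iint|X|\,|v|^2=\big[J_{\gamma_+}(1)-J_{\gamma_-}(1)\big]+\big[J_{\gamma'_-}(0)-J_{\gamma'_+}(0)\big]\le0.$$

Hence $v=0$ on all four paths. In particular the Laplace transform $\phi_{\rm in}(q,0)$ vanishes, so $K_0=0$ and $f_+=f_-$. Then $K$ is entire, and (3.1) bounds it by $C|z|^Ce^{-|{\rm Re}\,\vartheta(z)|}$ at infinity. It is thus a polynomial which decays along the positive axis, so it is zero. This proves the lemma. ∎

### 3.4 Zero-Free Region

Take $G$ from (1.2) with $t_1,\dots,t_{m-1}\ge0$. Let $\Gamma=\nu+\delta$, where $\delta=\pm\frac12$ and ${\rm Re}\,\nu>\frac12$. We claim that the second assumption of the lemma holds whenever
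$${\rm Re}(\nu t_0)\ge m.\tag{3.11}$$

Since $c_k$ is the mean of $\cos^{2k}\tau$ over a period,
$$\Gamma(1-\eta)^{-1/2}-\nu G(\eta)=\Big\langle\frac{\nu\xi^m+\delta}{1-\xi}\Big\rangle-\nu\sum_kt_k\eta^k,$$
where the brackets denote the mean over $\xi=\eta\cos^2\tau$. On the two rays, ${\rm Re}(\nu\eta^k)\ge0$ for $k<m$. So it suffices to bound the real part of the fraction by $m$.

Let $\xi=re^{i\beta_\pm}$ and $D=|1-\xi|$. We have $\nu\xi^m=\pm i|\nu|r^m$ and
$$m|\nu\sin\beta_\pm|\ge|\nu\sin m\beta_\pm|={\rm Re}\,\nu>\tfrac12.$$
Therefore
$${\rm Re}\,\frac{\nu\xi^m+\delta}{1-\xi}\le\frac1{2D}-\frac{r^{m+1}}{2mD^2}.$$
If $D\ge\frac1{2m}$, this is at most $m$. Otherwise $r^{m+1}\ge1-\frac{m+1}{2m}\ge\frac14$, and maximizing over $D$ gives at most $m/2$. This proves the claim.

Now take $\nu=N$ and ${\rm Re}\,t_0\ge m/N$. The first assumption holds because ${\rm Re}\,G>0$ on $[1,\infty)$. Hence $Z_N\ne0$, which is the first assertion of Theorem 1.

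Next take $t_0>0$ and ${\rm Re}\,\nu>N_0$. Then $G>0$ on $[1,\infty)$. The numbers $\nu$ and $\Gamma$ have positive real parts and equal imaginary parts, so ${\rm Re}(\nu/\Gamma)>0$. The lemma applies again, and we conclude that
$$W(\nu)\text{ is holomorphic for }{\rm Re}\,\nu>N_0,\qquad W(N)=W_N\text{ for integers }N>N_0.\tag{3.12}$$

## 4 Topological Expansion

In this section we expand $W(\nu)$ with factorial error bounds and identify its coefficients. Throughout, $t_0>0$ and all $t_k\ge0$.

### 4.1 Planar Limit

Put
$$F(\eta)=(1-\eta)^{-1/2}-G(\eta)=\sum_{k\ge m}c_k\eta^k-\sum_{k<m}t_k\eta^k.$$
On $(0,1)$ the function $F/\eta^m$ has positive derivative and runs from $-\infty$ to $\infty$. So $F$ has a single zero $\eta_0$ there, and $F'>0$ on $[\eta_0,1)$.

With $s=\sqrt{\lambda-\eta_0}$ and $\ell={\rm artanh}(s/\sqrt{1-\eta_0})$, define
$$\Phi(\lambda)=\int_0^sF(\lambda-\sigma^2)\,d\sigma=\ell-S(\lambda,s).\tag{4.1}$$
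This function is odd in $s$ and begins with $\frac23F'(\eta_0)s^3$. It maps $(\eta_0,1)$ onto $(0,\infty)$ with positive derivative. Splitting the integral at $\sigma=p$ gives
$$\Phi=\int_0^p\frac{\sigma^{2m}\,d\sigma}{1-\sigma^2}-\sum_k\frac{t_k\,p^{2k+1}}{(2k+1)c_k}+\int_0^{\eta_0}\frac{|F(y)|\,dy}{2\sqrt{\lambda-y}}.\tag{4.2}$$

We claim that $\Phi$ takes each negative value exactly once, counted with multiplicity, in the sector $0<\arg\lambda<\pi/m$. Follow the boundary of the sector.

- On $(0,\eta_0)$, $\Phi$ is negative imaginary, and on $(\eta_0,1)$ it is positive.
- Near $1$ its real part tends to $+\infty$, and on $(1,\infty)$ its imaginary part is $\pi/2$.
- On a large arc $\Phi\sim-cp^d$ with $c>0$, so its argument runs from about $\pi$ to about $2\pi-\pi/(2m)$.
- On the ray $\arg\lambda=\pi/m$, each of the three terms in (4.2) has negative imaginary part.

The image of the boundary thus winds once around each negative number, which proves the claim.

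Together with the mirror image, this gives three curves from $\eta_0$ on which $\Phi$ is real and has no further critical point. One ends at $1$, and two go to infinity tangent to the positive axis. At these ends $\Phi=-\frac12\log(1-\lambda)+O(1)$ and $\Phi\sim-cp^d$ respectively. The three inverse branches therefore extend to thin half-strips about $\pm\mathbb R_+$.

### 4.2 Factorial Bounds

Say that a function $f(\nu)$ with values in a Banach space has a *Gevrey expansion* on a set if, for some $C$ and all $M\geq0$,
$$\Big\|f(\nu)-\sum_{j<M}f_j\nu^{-j}\Big\|\le C^{M+1}M!\,|\nu|^{-M}.$$
This property is preserved by continuous bilinear maps. In a Banach algebra it is also preserved by $f\mapsto(1-f)^{-1}$, for large $|\nu|$, when $f$ has no constant term [21, chapter 4]. The expansions of ${\rm Ai}(\zeta)$ and ${\rm Ai}'(\zeta)$, with their leading factors removed, satisfy such bounds in $\zeta^{3/2}$ on closed subsectors of $|\arg\zeta|<\pi$ [22].

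Fix $\alpha>N_0$. Let ${\rm Re}\,\nu\ge\alpha$ and $\Gamma=\nu+\delta$ with $\delta=\pm\frac12$. By conjugation we may assume ${\rm Im}\,\nu\ge0$.

Let $\mathcal L$ run from $0$ to $\varepsilon(1-i)$ and then horizontally to $+\infty$, with $\varepsilon$ small. By section 4.1, $\mathcal L$ lifts under $\Phi$ to a curve $\Lambda_0$ from $\eta_0$ to $1$. Similarly $-\mathcal L$ lifts to curves $\Lambda_\pm$ from $\eta_0$ to infinity.

From the normalized solution, form $\tilde Y$ by the rule (2.5) with two changes. The four regions are now bounded by $\Lambda_\pm$, $\Lambda_0\cup[1,\infty)$ and $(-\infty,\eta_0]$. The phase is now $\tilde\theta=\nu\Phi+\delta\ell$. The difference
$$\theta-\tilde\theta=\int_0^{\eta_0}\frac{\nu F(y)+\delta(1-y)^{-1/2}}{2\sqrt{\lambda-y}}\,dy$$
is holomorphic on $[1,\infty)$. At infinity it is odd in $p$ and of order $1/p$. Hence
$$\begin{gathered}\tilde Y\,\mathcal N(\lambda-\eta_0)^{-1}=(1,0)+\frac{(r_1,r_2)}\lambda+\cdots,\\ r_2=w+\frac12\int_0^{\eta_0}\big(\nu F(y)+\delta(1-y)^{-1/2}\big)dy.\end{gathered}\tag{4.3}$$

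In a fixed small disc about $\eta_0$, use the conformal coordinate $\zeta=(\frac32\nu\Phi)^{2/3}$. Apply the rule defining $\tilde Y$ to the pair $\sqrt\pi\,({\rm Bi}\mp i\,{\rm Ai})(\zeta)$ and to the pair of its $\zeta$-derivatives. Let $\mathcal A$ be the matrix with these two rows, and put
$$\mathcal P=\mathcal N(\lambda-\eta_0)\,e^{\delta\ell\sigma_3}\,\mathcal N(\zeta)^{-1}\mathcal A,\qquad\sigma_3={\rm diag}(1,-1),$$
with both roots cut along $\lambda<\eta_0$. The factor in front of $\mathcal A$ is holomorphic and invertible, because $\ell$ is odd in $s$.

Let $\mathbf r=\tilde Y\mathcal P^{-1}$ inside the disc and $\mathbf r=\tilde Y\mathcal N(\lambda-\eta_0)^{-1}$ outside it. This row vector is bounded, and its jumps are of two kinds.

- On the circle, the jump has a Gevrey expansion beginning with the identity. Indeed $|\arg(\nu\Phi)|\le\pi/4$ on $\Lambda_0$ inside the disc, so each Airy function is used in a closed subsector of its sector of validity.
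- On the three curves outside the disc, the jump differs from the identity by $O((1+|\lambda|)^{1/2}e^{\mp2\tilde\theta})$, with the upper sign on $\Lambda_0$. There $|{\rm Re}(\nu\Phi)|\ge c|\nu|+\frac12|{\rm Re}\,\Phi|$, and $\ell-\Phi$ is bounded near $1$. So the difference is $O(e^{-c|\nu|})$ in $L^1\cap L^\infty$.

Thus the jump is $I+\Delta$, where $\Delta$ has a Gevrey expansion in $L^1\cap L^\infty$ with no constant term. The contour is independent of $\nu$, and its Cauchy operator $\mathcal C_-$ is bounded on $L^2$. We have
$$\mathbf r_-=(1,0)+\mathcal C_-(\mathbf r_-\Delta),\qquad(r_1,r_2)=-\frac1{2\pi i}\int\mathbf r_-\Delta\,d\lambda.$$
For large $|\nu|$ the first equation has a unique solution, given by its Neumann series. It follows that $r_1$ and $r_2$ have Gevrey expansions with no constant term.

Insert (4.3) into (2.8). The explicit terms in $\delta$ cancel, so $W(\nu)$ has a Gevrey expansion with
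$$W(\nu)=\frac12\int_{\eta_0}^1F(\eta)\,d\eta+O(\nu^{-2}).\tag{4.4}$$
By (3.12), after enlarging the constants, this expansion holds on the whole half-plane ${\rm Re}\,\nu\ge\alpha$.

### 4.3 Comparison with Ribbon Graphs

The coefficients in (4.4) are computed from the jump on the circle alone. They are therefore holomorphic in the coefficients of $G$, along any path on which $\eta_0\neq1$ remains a simple zero of $F$.

Let $G$ be a constant greater than $1$, which is a Gaussian model. Section 4.1 applies to it with $m=1$. Take $\nu=N$ and the polynomial solutions of section 2.3. By (2.7), the two outer expressions in (2.5) agree across $(1,\infty)$. We may therefore join $\Lambda_+$ to $\Lambda_-$ by a segment far to the right, where ${\rm Re}\,\Phi<0$, and discard their tails.

The contour is now compact, and the inequalities outside the disc are strict. They persist under small complex perturbations of $G$ of degree at most $m-1$. Formula (2.7) needs no condition on the leading coefficient. For large $N$, uniqueness in the integral equation excludes a nonzero $A$ with $A_0=0$. So $Z_N\ne0$, and $W_N$ has the expansion (4.4) uniformly in a complex neighbourhood of the Gaussian model.

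Each Taylor coefficient of $W_N$ in $g_3,\dots,g_{2m-1}$ is a polynomial in $N^{-2}$, whose coefficients are the ribbon graph sums. Cauchy's formula now shows that the odd terms of the expansion vanish, and that the term of order $N^{-2h}$ has Taylor series $W^{(h)}$. In particular these series converge when the ratios $g_k/g_1^k$, $k\ge3$, are small.

Finally, when $t_0$ is large, scale the non-constant coefficients of $G$ to zero. Along this path the ratios stay small. Also $b=\sqrt{1-\eta_0}$ remains a simple root of $bG(1-b^2)=1$ near $1/G(0)$. So the identification holds for large $t_0$, and by analytic continuation for all $t_0>0$.

### 4.4 Borel Summability

We use the Nevanlinna–Sokal theorem [23]. Suppose a function is holomorphic and has a Gevrey expansion on ${\rm Re}\,\nu>\alpha$. Then its Borel transform continues analytically along $[0,\infty)$ and is $O(e^{\alpha\xi})$ there. Moreover, the Laplace integral reproduces the function on the whole half-plane.

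Apply this to $W(\nu)$ for each $\alpha>N_0$. Together with (3.12) and section 4.3, it proves Theorem 2. ∎

For the second assertion of Theorem 1, let $t_1=\dots=t_{m-1}=0$. Suppose that a fixed disc about $t_0=0$ contains no zeros for infinitely many $N$. Since $Z_N$ has degree $N^2$ in $t_0$, the corresponding $W_N$ are locally uniformly bounded on that disc. By Vitali's theorem, $W^{(0)}$ would then be analytic at $0$. But (4.4) gives $\partial_{t_0}W^{(0)}=-\frac12(1-\eta_0)$, and $\eta_0\sim(t_0/c_m)^{1/m}$. This contradiction completes the proof of Theorem 1. ∎

## 5 Double Scaling Limit

In this section we prove Theorem 3. The absence of poles in the continuum theory is inherited from the lemma at finite $N$. Put $n=2m+1$.

### 5.1 Continuum Problem

For ${\rm Re}\,\mu>0$, consider the problem of section 2.2 with $f_\pm$ entire, $\omega=\arg\mu$, and phase
$$\hat\theta=\mu\Big(\frac{p^n}{nc_m}-\sum_{k<m}\frac{x_k\,p^{2k+1}}{(2k+1)c_k}\Big).\tag{5.1}$$
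The conditions on $[1,\infty)$ are dropped, so the jump with entry $e^{-2\hat\theta}$ occupies the whole positive axis. All three unipotent jumps tend exponentially to the identity, since $\arg(\mu p^n)=\pm\frac\pi2+\frac12\beta_\pm$ on the two rays. The Fredholm alternative holds as before. When the problem is uniquely solvable, let $\mathbf Y$ be the matrix solution with $\mathbf Y\mathcal N^{-1}\to I$. Let $E$ and $\hat w$ be given by (2.6) for its first row.

For $x>0$, sections 4.1 and 4.2 apply with $F=\eta^m-\sum x_k\eta^k$, $\eta_0=u_0$, $\nu=\mu$ and $\delta=0$. The changes are as follows.

- The first term of (4.2) becomes $p^n/(nc_m)$, which again has negative imaginary part on $\arg\lambda=\pi/m$.
- The function $\Phi$ is positive on all of $(u_0,\infty)$, and its argument runs from $0$ to about $\pi+\pi/(2m)$ on the large arc. The winding number is again one.
- The three curves end in the directions $0$ and $\pm2\pi/n$. These lie in the same sectors of decay as the original rays.
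- Since $\delta=0$, any $\alpha>0$ is allowed.

Uniqueness in the integral equation excludes nonzero null solutions for large $|\mu|$ in ${\rm Re}\,\mu\ge\alpha$. So the problem is solvable there, and $r_1,r_2$ have Gevrey expansions. By the analytic Fredholm theorem, for fixed $x>0$ it is solvable outside a discrete set of $\mu$.

### 5.2 String Equation

The matrix $\Psi=\mathbf Ye^{\hat\theta\sigma_3}$ has constant jumps and constant determinant. Since $\hat\theta_x=-\mu p$, Liouville's theorem gives
$$\Psi_x\Psi^{-1}=-\mu\begin{pmatrix}\hat w&1\\\lambda+c(x)&-\hat w\end{pmatrix}$$
for some function $c(x)$. The entries of the first row of $\Psi$ thus solve an equation $f_{xx}=\mu^2(\lambda-u)f$. Substituting (2.6) shows that $u=2\hat w_x/\mu$. Their product is $-i\mathcal R$, with $\mathcal R\sim E(p)E(-p)/p$, and the value of their Wronskian in $x$ gives (1.4).

Their Wronskian in $\lambda$ is entire. Its expansion at infinity is a nonzero constant times $2\hat\theta_\lambda\mathcal R+O(\lambda^{-2})$. It is therefore a polynomial, and the coefficient of $\lambda^{-1}$ in $2\hat\theta_\lambda\mathcal R$ vanishes. By (5.1), this is the string equation (1.5).

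The product of the two entries is unchanged, to all orders at infinity, in passing from $Y$ to $\tilde Y$. Comparing its expansions gives
$$u=u_0+4r_1-2r_2^2.$$
So $u$ has a Gevrey expansion for large $|\mu|$ in ${\rm Re}\,\mu\ge\alpha$.

For real $\mu$ the estimates are uniform in a small complex neighbourhood of $x$. The expansion may therefore be differentiated, and it solves (1.5) formally. Since $u_0$ is a simple root, the formal solution is unique and contains only even powers of $1/\mu$. Hence the expansion is $\sum u_h\mu^{-2h}$.

### 5.3 Convergence

Let $\epsilon\to0$, with $\nu=\mu/(c_m\epsilon^n)$, $\Gamma=\nu\pm\frac12$, and $t_k$ as in Theorem 3. Fix $\mu_*$ with positive real part and $x_*>0$.

Choose a small closed disc about $\mu_*$ on whose boundary the continuum problem is solvable at $x_*$. Then choose a closed disc about $x_*$, small enough that this remains true and ${\rm Re}(\mu x)>0$ on the product of the discs.

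On this product, the lemma applies for small $\epsilon$. Its first assumption holds because $\nu/\Gamma\to1$ and $\arg G\to0$ uniformly on $[1,\infty)$. Its second follows from (3.11), since $\nu t_0=\mu x/\epsilon$. Therefore $w(\nu,\Gamma)/\epsilon$ is holomorphic on the product.

Now substitute $p=\epsilon\hat p$. The phase $\theta$ tends locally uniformly to $\hat\theta(\hat p)$. On $0<p<1$, the power series of ${\rm artanh}\,p$ gives
$${\rm Re}\,\theta\ge c\hat p^{\,n}-C(1+\hat p^{\,n-2}).$$
On the rays $p=re^{i\beta_\pm/2}$ we have
$$\frac d{dr}\,{\rm Re}\Big[\nu\int_0^p\frac{\sigma^{2m}d\sigma}{1-\sigma^2}\Big]=-|\nu|\,\frac{r^{2m}(1+r^2)\,|\sin(\beta_\pm/2)|}{|1-p^2|^2}.$$
On these rays the terms containing $t_1,\dots,t_{m-1}$ have non-positive real part, and ${\rm artanh}\,p$ is bounded. Hence
$${\rm Re}\,\theta\le-c\min(|\hat p|^n,|\hat p|^{n-2})+C(1+|\hat p|).$$
Since $n-2\ge3$, all off-diagonal entries of the unipotent jumps are bounded by $Ce^{-c|\hat p|^3}$, uniformly in $\epsilon$.

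For $\mu$ on the boundary circle, consider $\epsilon^{1/2}Y(\epsilon^2\lambda)\,\mathbf Y(\lambda)^{-1}$. It is bounded and tends to $(1,0)$ at infinity. By dominated convergence, its jumps tend to the identity in $L^1\cap L^\infty$. Its coefficient of $1/\lambda$ therefore tends to zero, which gives $w/\epsilon\to\hat w$ uniformly for such $\mu$ and $x$. The maximum principle extends this convergence to the whole product of discs.

Thus $\hat w$ and $u$ extend holomorphically to every point with ${\rm Re}\,\mu>0$ and $x>0$, and (1.5) holds there by continuity. For $\nu=N$, differentiating (2.8) gives
$$\epsilon^{-2}\Big(1+N^{-2}\partial_{t_0}^2\log Z_N\Big)=\frac1{\mu\epsilon}\,\partial_x\Big[w\big(N,N+\tfrac12\big)+w\big(N,N-\tfrac12\big)\Big]\longrightarrow\frac{2\hat w_x}\mu=u.$$

Finally, $u$ is holomorphic for ${\rm Re}\,\mu>0$ and has a Gevrey expansion on each half-plane ${\rm Re}\,\mu\ge\alpha>0$. The Nevanlinna–Sokal theorem shows that its Borel–Laplace integral converges to $u$ for every $\mu>0$. This proves Theorem 3. ∎
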